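# A Computational Phase Transition in Rare-event Analysis for the Largest Eigenvalue of Heteroscedastic Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times p$ matrix with independent centered Gaussian entries. The variances are arbitrary numbers in $[1,\kappa]$, subject to their row averages staying a fixed distance below a level $x$. We study the cost of computing $P(\lambda_1(XX^\top)>px)$ to relative accuracy. For $p/n$ larger than a constant depending on these parameters, the cost changes abruptly at $x_c=\kappa/(\kappa-1)$. If $x<x_c$, an importance sampling algorithm achieves relative error $\varepsilon$ with $\exp\{O(\log^7(p/\varepsilon))\}$ real arithmetic operations, for every variance profile. If $x>x_c$, it is NP-hard to approximate the probability even within a factor $\exp\{\min(n,\sqrt p)^{1-\alpha}\}$, for any fixed $\alpha\in(0,1)$. Above $x_c$ there is thus no strongly efficient polynomial-time estimator unless $\mathrm{NP}=\mathrm{RP}$. In contrast, an asymptotically efficient estimator exists on both sides of $x_c$ when $p/n\to\infty$.

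## 1. Introduction

A standard test for structure in high-dimensional data compares the largest sample eigenvalue with its distribution under pure noise. When many such tests are run together, the relevant $p$-values are too small for direct simulation, and they are needed to relative rather than absolute accuracy.

For white Gaussian noise, Jiang, Leder and Xu (2017) showed that importance sampling solves this problem. Noise levels, however, often vary with both the observation and the feature; see, for example, Zhang, Cai and Wu (2022). This paper asks how far efficient rare-event simulation extends when the variances are unequal. When the number of features is a large multiple of the sample size, there is an explicit boundary, and it applies to all algorithms.

### 1.1 Problem setting and related studies

Fix $\kappa>1$, $x>1$ and $0<\delta<x-1$, and let $p\ge n\ge2$. Let $\mathcal S$ be the class of arrays $S=(s_{ij})_{n\times p}$ with

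$$1\le s_{ij}\le\kappa,\qquad \frac1p\sum_{j=1}^p s_{ij}\le x-\delta\quad\text{for every } i. \tag{1}$$

Under $P=P_S$, the entries $X_{ij}\sim N(0,s_{ij})$ are independent. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W=XX^\top$, and put

$$t=px,\qquad A=\{\lambda_1>t\}.$$

For large $p/n$, the ratio $\lambda_1/p$ is close to the largest row average of $S$, so the second condition in (1) makes $A$ exponentially rare. The task is to compute $P_S(A)$ from $S$.

For the white ensemble, Jiang, Leder and Xu (2017) gave an estimator that is strongly efficient when $p/n^{5/3}\to\infty$, and estimators that are asymptotically efficient when $p/n\to\gamma\in[1,\infty]$. He and Xu (2018) adapted the method to the ratio of $\lambda_1$ to the trace, and Ma and Wang (2024) adapted it to Jacobi ensembles. These constructions use an explicit joint density of the eigenvalues, which is not available for a general $S$. Maillard (2021) used tilting to simulate the tail for data with a common covariance matrix.

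For matrices with a variance profile, Husson (2022) and Ducatez, Guionnet and Husson (2024) proved large deviation principles under regularity assumptions on the profile. They build on the spherical integral method of Guionnet and Husson (2020). Such results determine only the leading order of $\log P(A)$. Cook, Ducatez and Guionnet (2023) showed that, for certain non-Gaussian entries, a large deviation can make the top eigenvector localize. We know of no earlier relative-error algorithm, and no hardness result, for the class (1). The best-known computational threshold of a similar kind is that of the hard-core model (Weitz, 2006; Sly, 2010).

### 1.2 Our contributions

We show that the critical level is

$$x_c=\frac{\kappa}{\kappa-1}.$$

For every $x\ne x_c$ there is a constant $\gamma_0=\gamma_0(\kappa,x,\delta)$ such that the following holds when $p\ge\gamma_0n$.

- If $x<x_c$, then $P_S(A)$ can be computed to any prescribed relative accuracy in quasi-polynomial time, for all $S\in\mathcal S$ (Theorem 1). No smoothness, block structure or low rank is assumed.
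- If $x>x_c$, then even a very rough approximation is NP-hard (Theorem 2). This holds for matrices that are white outside one small block.

In the regime $p/n\to\infty$, this covers every level except $x_c$ itself.

The number $x_c$ is where the rate function of $\chi^2_{p-1}+\kappa\chi^2_1$ becomes linear, a familiar effect for Gaussian quadratic forms (Bercu, Gamboa and Rouault, 1997). What is new is its computational meaning. Below $x_c$, the rare event does not concentrate on a few columns. After the columns are integrated out, the log-weight of the left singular vector is nearly convex in its squared coordinates, and this forces enough structure for a search. Above $x_c$, both singular vectors can concentrate on a small block. The tail probability then contains a bilinear partition function, in which we encode the clique number of a graph.

Several tools are borrowed. Mixing tilts over an index set follows Adler, Blanchet and Liu (2012) and Guionnet and Husson (2020). The angular Gaussian envelope is that of Kent, Ganeiber and Mardia (2018). Covering a Gibbs measure by simple tilts is in the spirit of Chatterjee and Dembo (2016) and Eldan (2018), and enumerating a few leading directions is in the spirit of Koehler, Lee and Risteski (2022). We also use Maurey's sampling argument (Pisier, 1981) and Nesterov's (2003) cubic version of the Motzkin–Straus theorem.

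Section 2 states the results and Section 3 proves them. Auxiliary lemmas are proved in the Appendix.

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa,x,\delta$ and may change between lines. The constant $\gamma_0$ is chosen large in terms of them; in particular, $p$ is large. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $du$ for the uniform probability on $\mathbb S^{n-1}$. We put $I(y)=(y-1-\log y)/2$.

## 2. Main results

### 2.1 Efficiency criteria in rare-event simulation

An unbiased estimator $\hat P$ of $P(A)$ is *asymptotically efficient* if $\log\mathbb E\hat P^2/(2\log P(A))\to1$. It is *strongly efficient* if $\mathbb E\hat P^2/P(A)^2$ stays bounded.

Our upper bounds count operations on real numbers. A Gaussian or uniform draw, an elementary function, a monotone scalar equation and a spectral decomposition each cost at most a polynomial in $p$. We do not track rounding errors. The lower bound is an ordinary polynomial-time reduction with rational variances.

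The weaker criterion does not detect the transition.

**Proposition 1.** *For every $x>1$ there is an unbiased estimator of polynomial cost that is asymptotically efficient as $p/n\to\infty$, uniformly over $S\in\mathcal S$.*

This allows the number of replicates to be $e^{o(p)}$. We want to know when far fewer suffice.

### 2.2 Efficient simulation when $x<x_c$

**The change of measure.** Let $s_i\in\mathbb R^p$ be the $i$th row of $S$. For $u\in\mathbb S^{n-1}$, the coordinates of $X^\top u$ are independent, with variances

$$z(u)=\sum_i u_i^2s_i\ \in\ \mathcal Z:=\Big\{z\in[1,\kappa]^p:\ \sum_jz_j\le p(x-\delta)\Big\}.$$

Put $\theta_+=(1-1/x)/2$. The assumption $x<x_c$ says exactly that

$$2\kappa\theta_+<1. \tag{2}$$

Fix $\theta_-\in(0,\theta_+)$ with $(x-\delta)/(1-2\kappa\theta_-)\le x-\delta/2$. By Lemma 1, for each $z\in\mathcal Z$ there is a unique $\theta=\theta(z)\in(\theta_-,\theta_+)$ such that

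$$\sum_jz_jy_j+\frac n{2\theta}=t,\qquad y_j=y_j(z):=\frac1{1-2\theta z_j}. \tag{3}$$

With $\theta=\theta(z(u))$, define

$$K(u,X)=\theta^{n/2}e^{\theta(u^\top Wu-t)},\qquad w(u)=\mathbb E_PK(u,X),\qquad \Phi(X)=\int K(u,X)\,du.$$

Then $w(u)=e^{F(z(u))}$, where

$$F(z)=\frac n2\log\theta-\theta t+\frac12\sum_j\log y_j.$$

Let $P_u$ have density $K(u,\cdot)/w(u)$ with respect to $P$. Under $P_u$ the columns of $X$ are independent, centered and Gaussian, with covariances

$$D_j+2\theta y_jD_juu^\top D_j,\qquad D_j=\operatorname{diag}(s_{1j},\dots,s_{nj}). \tag{4}$$

Finally, put

$$Z=\int w(u)\,du,\qquad \pi=w/Z,\qquad M(du,dX)=\pi(u)\,du\,P_u(dX).$$

Under $M$, the matrix $X$ has density $\Phi/Z$ with respect to $P$. This mixture is an excellent change of measure.

**Proposition 2.** *If $x<x_c$ and $p\ge\gamma_0n$, then $\mathbb E_M[(Z/\Phi)^2\mathbf 1_A]\le p^CP(A)^2$.*

The difficulty is that $\pi$ can have many separated modes, whose locations are unknown. For a positive definite $\Omega$, let

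$$a_\Omega(u)=(\det\Omega)^{1/2}(u^\top\Omega u)^{-n/2}.$$

This is the density of $\Omega^{-1/2}\xi/|\Omega^{-1/2}\xi|$ for a standard Gaussian vector $\xi$. We write $a_r$ when $\Omega=\operatorname{diag}(r)$.

**Proposition 3.** *Let $x<x_c$, $p\ge\gamma_0n$, $0<\eta<1$ and $\ell=\log(p/\eta)$. In $e^{C\ell^7}$ operations one can list vectors $r$ such that the uniform mixture $\nu$ of the densities $a_r$ satisfies*
$$\pi\{u:\pi(u)>e^{C\ell^7}\nu(u)\}\le\eta.$$

**The estimator.** Put $\tau=p(x-\delta/2)$ and $c_n=(n/2e)^{n/2}$. For $X\in A$, set

$$\Omega=(\lambda_1+1)I_n-W,\qquad H(X)=c_ne^{(\lambda_1+1-t)/2}(\det\Omega)^{-1/2}.$$

Since $\theta<1/2$ and $s^{n/2}e^{-s}\le c_n$ for all $s>0$,

$$K(u,X)\le H(X)\,a_\Omega(u),\qquad\text{and hence}\qquad \Phi\le H. \tag{5}$$

For a sufficiently large constant $C_*$, let

$$A'=\{t<\lambda_1\le t+C_*\log(p/\varepsilon),\ \lambda_2\le\tau\},$$

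and compute $\nu$ from Proposition 3 with $\eta=\varepsilon^2p^{-C_*}$.

**Algorithm 1.**

*Step 1.* Draw $u$ from $\nu$, and then $X$ from $P_u$. If $X\notin A'$, return $\hat P=0$.

*Step 2.* Repeatedly draw $u'$ from $a_\Omega$ and accept it with probability $K(u',X)/\{H(X)a_\Omega(u')\}$. Let $N$ be the number of draws up to and including the first acceptance.

*Step 3.* Return $\hat P=w(u)N/\{\nu(u)H(X)\}$.

**Theorem 1.** *Let $1<x<x_c$. There are constants $\gamma_0$ and $C$ with the following property. For all $p\ge\gamma_0n$, $S\in\mathcal S$ and $0<\varepsilon<1$, one can compute a number that lies in $[(1-\varepsilon)P_S(A),(1+\varepsilon)P_S(A)]$ with probability at least $3/4$, using at most $\exp\{C\log^7(p/\varepsilon)\}$ operations in expectation.*

The number is an average of outputs of Algorithm 1. The exception is when $\varepsilon$ is exponentially small in $p$; crude Monte Carlo then meets the bound.

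### 2.3 Intractability when $x>x_c$

**Theorem 2.** *Let $x>x_c$. There is a constant $\gamma_0$ with the following property. Let $p=p(n)\ge\gamma_0n$ be polynomially bounded and computable in polynomial time, and let $0<\alpha<1$. Then it is NP-hard, under polynomial-time Turing reductions, to approximate $P_S(A)$ for $S\in\mathcal S$ within a factor*
$$\exp\{\min(n,\sqrt p)^{1-\alpha}\}.$$
*This remains true when $s_{ij}=1$ outside one square block with $o(n)$ rows. If $\sqrt x>2/(1-\kappa^{-1/2})$, one may take $\gamma_0=1$.*

**Corollary 1.** *In the setting of Theorem 2, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm gives an unbiased estimator with $\mathbb E\hat P^2\le p^{O(1)}P_S(A)^2$ for all $S\in\mathcal S$. In particular, none is strongly efficient.*

Indeed, a median of means of such an estimator would supply the approximations in Theorem 2. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and therefore $\mathrm{NP}=\mathrm{RP}$.

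**Remark 1.** If the variances differ by at most ten percent, then $x_c=11$. If they may differ by a factor of two, then $x_c=2$. The white ensemble corresponds to $x_c=\infty$.

**Remark 2.** Theorem 1 is a statement about complexity, and the enumeration behind it is not meant for practical use. We do not prove a polynomial bound below $x_c$. The case $x=x_c$, and the exact threshold for a fixed ratio $p/n$, are also left open.

## 3. Proof of Theorems

**Outline of proofs.** Proposition 2 reduces the tail probability to the weight $w$ on the sphere. Near-convexity of $F$ shows that a typical $u$ cannot put much mass on a small set of dissimilar rows, because moving that mass to a single row would greatly increase $w$ (Lemma 2). Suppose that $z(u)$ is known up to squared error $q$. Then $\pi$ is locally within a factor $e^{Cq}$ of angular Gaussian laws (Lemma 3), and a short list of guesses halves the squared error (Lemma 4). After $O(\log p)$ rounds we obtain Proposition 3.

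For Theorem 2, we show that, given $A$, a block of variance $\kappa$ is large and nearly of rank one (Lemma 7). Small changes to its variances then reveal the value of an NP-hard optimization problem (Lemma 8).

We use two standard facts; see Boucheron, Lugosi and Massart (2013) and Vershynin (2018). Let $\bar{\mathcal N}$ be the standard normal upper tail.

**(G1)** Let $g$ be a $\sigma$-Lipschitz function of a standard Gaussian vector. Then $\mathbb Ee^{s(g-\mathbb Eg)}\le e^{\sigma^2s^2/2}$. If $\Pr(g>b)=\bar{\mathcal N}(a)$, then $\Pr(g>b+h)\le\bar{\mathcal N}(a+h/\sigma)$ for $h\ge0$.

**(G2)** Suppose that $X$ has independent centered Gaussian columns whose covariances have norm at most $C$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that $\Pr(\|W-\mathbb EW\|>\epsilon p)\le e^{-c_\epsilon p}$ whenever $n\le c_\epsilon p$.

In particular, for $p\ge\gamma_0n$,

$$e^{-Cp}\le P(X_{11}^2>t)\le P(A)\le e^{-cp}. \tag{6}$$

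### Proof of Proposition 1

Draw $u$ uniformly, and put $z=z(u)$ and $R=u^\top Wu$. Let $\theta^\circ\in(0,1/(2\max_jz_j))$ solve $\sum_jz_j/(1-2\theta^\circ z_j)=t$. Put $f=\log\mathbb E_Pe^{\theta^\circ(R-t)}$, and draw $X$ from the Gaussian law $e^{\theta^\circ(R-t)-f}P$. With $u_1$ a top unit eigenvector of $W$, return

$$\hat P=v^{-1}\,\mathbf 1_A\,\mathbf 1\{\langle u,u_1\rangle^2\ge1-n/p\}\,e^{f-\theta^\circ(R-t)}.$$

Here $v\ge cn^{-1/2}(n/p)^{n/2}$ is the measure of the double cap in the indicator. The estimator is unbiased. When it is nonzero, $R\ge t-xn$, so $\hat P\le e^{f+xn/2}/v$.

Under the tilted law, $R$ is a positive combination of independent $\chi_1^2$ variables, with mean $t$ and kurtosis at most $15$. So $\{R>t\}$ and its complement both have probability at least an absolute constant. Also, $\sqrt R$ is $\sqrt t$-Lipschitz in standard Gaussian coordinates. By (G1), the event $\{\sqrt t<\sqrt R\le\sqrt t+1\}$ has tilted probability at least $c/\sqrt p$. Undoing the tilt gives $P(A)\ge P(R>t)\ge e^{f-C\sqrt p}$.

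Thus $\hat P\le e^{o(p)}P(A)$ and $P(A)^2\le\mathbb E\hat P^2\le e^{o(p)}P(A)^2$. The claim follows from (6). ∎

### Proof of Proposition 2

Let $\Gamma$ and $\Gamma_0$ be as in Lemma 6. Parts (a) and (b) of that lemma give

$$\mathbb E_M[\Phi^{-2}\mathbf 1_A]\le p^Cc_n^{-2}e^{\Gamma_0}.$$

By Lemmas 5 and 6(a), the event

$$A_1=\{t<\lambda_1\le t+1,\ \lambda_2\le\tau,\ \Gamma\ge\Gamma_0-\log p\}$$

has $M(A_1)\ge c/\sqrt p$. On $A_1$, (5) and Lemma 6(c) give $\Phi\le p^Cc_ne^{-\Gamma_0/2}$. Therefore

$$P(A)\ge\mathbb E_M[(Z/\Phi)\mathbf 1_{A_1}]\ge p^{-C}Zc_n^{-1}e^{\Gamma_0/2}.$$

Combining the two bounds proves the proposition. ∎

### Proof of Proposition 3

For $\psi\in[0,\infty)^n$ and $T\subseteq[n]$, put

$$V_T(\psi)=\sum_{i,j\in T}\psi_i\psi_j|s_i-s_j|^2. \tag{7}$$

Call $\psi$ *admissible* if $V_T(\psi)\le C_0\ell|T|$ for every $T$. Call $u$ admissible if $(u_i^2)_i$ is. By Lemma 2 and a union bound, the inadmissible $u$ have $\pi$-measure at most $(1+4e^{-cC_0\ell})^n-1$. Fix the constant $C_0$ so that this is at most $\eta/2$.

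Start with $\mathcal C_0=\{s_1\}\subset\mathcal Z$ and $q_0=\kappa^2p$. While $q_k\ge2\ell^7$, put $q_{k+1}=q_k/2$ and

$$\mathcal C_{k+1}=\bigcup_{z_0\in\mathcal C_k}\ \bigcup_{r\in\mathcal R(z_0)}\mathcal L(r,q_{k+1}),$$

where $\mathcal R$ and $\mathcal L$ are the lists in Lemmas 3 and 4. There are at most $C\ell$ rounds, and each multiplies the size by at most $e^{C\ell^6}$. All the sets are therefore computed in $e^{C\ell^7}$ operations.

Let $\mathcal U_k=\{u:\operatorname{dist}(z(u),\mathcal C_k)^2\le q_k\}$, so that $\mathcal U_0$ is the whole sphere. By Lemmas 3 and 4,

$$\pi\{u\text{ admissible},\ u\in\mathcal U_k\setminus\mathcal U_{k+1}\}\le\exp\{C\ell^7+Cq_k-\ell q_k/2\}\le e^{-\ell^7}.$$

The last step uses $q_k\ge2\ell^7$ and the fact that $\ell\ge\log p$ is large. Hence the final set $\mathcal U_k$ has $\pi$-measure at least $1-\eta$.

Let $\nu$ be the uniform mixture of the $a_r$ over $r\in\mathcal R(z_0)$ and $z_0$ in the final set $\mathcal C_k$. Since the final $q_k$ is below $2\ell^7$, Lemma 3 gives $\pi\le e^{C\ell^7}\nu$ on $\mathcal U_k$. ∎

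### Proof of Theorem 1

Let $c_1>0$ be a small constant. If $\varepsilon<e^{-c_1p}$, then by (6) crude Monte Carlo needs only $e^{Cp}\varepsilon^{-2}\le\varepsilon^{-C}$ replicates. So assume $\varepsilon\ge e^{-c_1p}$.

We first bound $P(A\setminus A')$. By Proposition 2, Lemma 5(a) and the Cauchy–Schwarz inequality,

$$P(A,\ \lambda_2>\tau)\le p^CP(A)\,M(\lambda_2>\tau)^{1/2}\le\varepsilon P(A).$$

By (6), $P(A)=\bar{\mathcal N}(a)$ with $a\ge c\sqrt p$. Apply (G1) to $\|X\|$ and use $\bar{\mathcal N}(a+h)\le e^{-ah}\bar{\mathcal N}(a)$. For large $C_*$ this gives $P(\lambda_1>t+C_*\log(p/\varepsilon))\le\varepsilon P(A)$. Thus $P(A\setminus A')\le2\varepsilon P(A)$.

Given $(u,X)$ with $X\in A'$, the count $N$ is geometric with mean $H/\Phi$. By Lemma 6, this mean is at most $(p/\varepsilon)^C$. Moreover,

$$\mathbb E\hat P=\mathbb E_M[(Z/\Phi)\mathbf 1_{A'}]=P(A').$$

Let $\mathcal U=\{\pi\le e^{C\ell^7}\nu\}$. Since $\mathbb E[N^2\mid u,X]\le2(H/\Phi)^2$, Propositions 2 and 3 give

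$$\mathbb E[\hat P^2\mathbf 1_{\mathcal U}]\le2e^{C\ell^7}p^CP(A)^2,\qquad \mathbb E[\hat P\mathbf 1_{\mathcal U^c}]\le p^C\sqrt\eta\,P(A)\le\varepsilon P(A).$$

The average $\bar P$ of $\lceil2e^{C\ell^7}p^C\varepsilon^{-2}\rceil$ replicates therefore satisfies $\mathbb E|\bar P-P(A)|\le5\varepsilon P(A)$. Replace $\varepsilon$ by $\varepsilon/20$ and apply Markov's inequality. Since $\ell\le C\log(p/\varepsilon)$, the cost is as stated. ∎

### Proof of Theorem 2

Decreasing $\kappa$ and $\alpha$ slightly, we may assume that both are rational. For a $k\times k$ matrix $Q$, define

$$\Psi(Q)=\max_{\psi,\phi}\Big\{\sum_{i=1}^k\log(\psi_i\phi_i)-\psi^\top Q\phi\Big\}, \tag{8}$$

where $\psi$ and $\phi$ range over probability vectors. Let $k\le N$, and let $Q$ be rational with entries in $[0,N]$. Using an oracle with the stated accuracy, we compute $\Psi(Q)$ within $O(N^{-2})$ in time polynomial in $N$ and the length of $Q$. Lemma 8 then proves the theorem.

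*Step 1: what the oracle computes.* Take $n=N^{C_1}$, where $C_1$ is a large integer depending on $\alpha$. Put

$$n_*=\min(n,\sqrt p),\qquad b=2\lceil n_*^{1-\alpha/2}\rceil,\qquad m=kb,\qquad J=N^3,\qquad \Delta=bN^5.$$

As $N\to\infty$,

$$m=o(n_*),\qquad m^2\log p+J\Delta=o(p/J^2),\qquad n_*^{1-\alpha}+N\log b=o(b/N^2). \tag{9}$$

Let $P_0$ be the law with variance $\kappa$ on the upper left $m\times m$ block $B$ of $X$, and variance $1$ elsewhere. For rational $q_{ij}\in[0,CJ\Delta]$, replace the block variances by $s_{ij}=(1/\kappa+2q_{ij}/p)^{-1}$. The resulting array belongs to $\mathcal S$, and

$$P_S(A)=\prod_{i,j\le m}(1+2\kappa q_{ij}/p)^{1/2}\cdot\mathbb E_0\Big[\mathbf 1_A\exp\Big(-\frac1p\sum_{i,j}q_{ij}B_{ij}^2\Big)\Big].$$

So the oracle gives the logarithm of the last expectation within $o(b/N^2)$.

*Step 2: fixing the size of the block.* Put $\rho=\|B\|_F^2/p$. For $0\le j\le J$, let $\mathbb P_j$ be the probability law proportional to $\mathbf 1_Ae^{-j\Delta\rho}P_0$. By Lemma 7(a), $\mathbb P_j\le e^{CJ\Delta}P_0(\cdot\mid A)$. Hence, by (9) and Lemma 7,

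$$\mathbb P_j(\rho\notin[\rho_-,\rho_+])\le e^{-cp},\qquad \mathbb P_j(\|B-B_1\|_F>\sqrt p/J)\le e^{-cp/J^2}, \tag{10}$$

where $B_1$ is the best rank-one approximation of $B$.

Let $\sigma_j=-\Delta^{-1}\log\mathbb E_{\mathbb P_j}e^{-\Delta\rho}$. These numbers are nonincreasing in $j$, by log-convexity of the Laplace transform. They lie in $[\rho_-/2,2\rho_+]$ by (10). Step 1 computes each of them within $1/J$. We can therefore find an index $j\ge1$ with $\sigma_{j-1}-\sigma_j\le C/J$, and a rational $\hat\rho$ with $|\hat\rho-\sigma_j|\le1/J$.

We have $\mathbb E_{\mathbb P_j}e^{\Delta\rho}=e^{\Delta\sigma_{j-1}}$ and $\mathbb E_{\mathbb P_j}e^{-\Delta\rho}=e^{-\Delta\sigma_j}$. By Markov's inequality and (10), the event

$$\mathcal E=\{|\rho-\hat\rho|\le C/J,\ \|B-B_1\|_F\le\sqrt p/J\}$$

has $\mathbb P_j(\mathcal E^c)\le3e^{-\Delta/J}=3e^{-bN^2}$.

*Step 3: reading off $\Psi(Q)$.* Split the rows and the columns of $B$ into $k$ groups of size $b$. Let $\tilde Q$ be the corresponding $m\times m$ block-constant version of $Q$. Step 1 computes, within $o(b/N^2)$, the logarithm of

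$$\Xi=\mathbb E_{\mathbb P_j}\exp\Big(-\frac b{2\hat\rho p}\sum_{i,l}\tilde Q_{il}B_{il}^2\Big).$$

Under $\mathbb P_j$, the law of $B$ is invariant under left and right orthogonal transformations. Its top left and right singular vectors are thus, up to sign, independent and uniform. They are also independent of the singular values, and hence of $\mathcal E$. Summing their squared coordinates over the groups gives two independent Dirichlet$(b/2,\dots,b/2)$ vectors $\psi$ and $\phi$.

On $\mathcal E$, the exponent in $\Xi$ equals $-\frac b2\{\psi^\top Q\phi+O(N/J)\}$. Off $\mathcal E$ the integrand is at most $1$, and this contribution is negligible because $\psi^\top Q\phi\le N$. So

$$\frac2b\log\Xi=\frac2b\log\mathbb Ee^{-\frac b2\psi^\top Q\phi}+O(N^{-2}).$$

The two Dirichlet normalizing constants together contribute $bk\log k+O(k\log b)$ to the logarithm of the last expectation. The remaining integral,

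$$\int\prod_i(\psi_i\phi_i)^{b/2-1}e^{-\frac b2\psi^\top Q\phi}\,d\psi\,d\phi,$$

is at most $e^{(b/2-1)\Psi(Q)}$, and $|\Psi(Q)|\le2k\log k+N$. For a lower bound, integrate only over the image of the product of simplices under the contraction of ratio $1/b$ toward a maximizer in (8). The two bounds show that the integral has logarithm $\frac b2\Psi(Q)+O(N\log b)$. By (9),

$$\frac2b\log\Xi=\Psi(Q)+2k\log k+O(N^{-2}),$$

as required. ∎

## Appendix. Auxiliary Lemmas

In Lemmas 1–6 we assume that $x<x_c$ and $p\ge\gamma_0n$.

**Lemma 1.** *Equation (3) has a unique root in $(\theta_-,\theta_+)$. It is smooth in $z$, and $|\nabla\theta|\le C/\sqrt p$. For $z,z'\in\mathcal Z$, put $d=|z'-z|$ and $\Lambda=\langle y(z),z'-z\rangle$. Then $|\Lambda|\le C\sqrt p\,d\le Cp$, and*

$$cd^2\le F(z')-F(z)-\theta(z')\Lambda\le Cd^2. \tag{11}$$

*Proof.* By (2), $1\le y_j\le C$ for $\theta\in[\theta_-,\theta_+]$. For large $\gamma_0$, the left side of (3) is below $t$ at $\theta_-$. It is above $t$ at $\theta_+$, because $z_j\ge1$. Its derivative in $\theta$ is $2\sum_jz_j^2y_j^2-n/(2\theta^2)\ge p$, and its derivative in $z_j$ is $y_j^2$. This proves the claims about $\theta$, and gives $|y'-y|\le Cd$, where primes refer to $z'$.

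Multiplying (3) by $2\theta$ gives $2t\theta=\sum_j(y_j-1)+n$. Hence $|\theta'-\theta|\le|y'-y|/\sqrt p$. Since $z_j=(1-1/y_j)/(2\theta)$, we also obtain $d\le C|y'-y|$.

Direct substitution, using (3) and $2\theta'z_j'=1-1/y_j'$, gives the identity

$$F(z')-F(z)=\theta'\Lambda+\sum_jI(y_j/y_j')-nI(\theta'/\theta).$$

The sum lies between $cd^2$ and $Cd^2$. The last term is at most $C(n/p)d^2$ in absolute value. ∎

**Lemma 2.** *With $\psi_i=u_i^2$ and $V_T$ as in (7), $\mathbb E_\pi e^{cV_T(\psi)}\le4^{|T|}$ for every $T\subseteq[n]$.*

*Proof.* Let $T$ be nonempty and $\mu=\sum_{j\in T}\psi_j$. For $i\in T$, obtain $\psi^{(i)}$ from $\psi$ by moving half the mass of each $j\in T\setminus\{i\}$ to $i$. Let $z^{(i)}=\sum_j\psi^{(i)}_js_j$ and $g_i=F(z^{(i)})-F(z)$.

Under $du$, the vector $\psi$ has density proportional to $\prod_j\psi_j^{-1/2}$ on the simplex. The map $\psi\mapsto\psi^{(i)}$ is injective, with Jacobian $2^{1-|T|}$. It multiplies this density by

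$$2^{(|T|-1)/2}(\psi_i/\psi_i^{(i)})^{1/2}\ge2^{(|T|-1)/2}\psi_i/\mu.$$

A change of variables in the integral defining $Z$ gives $\mathbb E_\pi[(\psi_i/\mu)e^{g_i}]\le2^{|T|/2}$. Write $\operatorname{av}$ for the average over $i\in T$ with weights $\psi_i/\mu$. Then

$$\mathbb E_\pi\operatorname{av}e^{g_i}\le|T|2^{|T|/2}. \tag{12}$$

Let $d_i$ and $\Lambda_i$ be the quantities of Lemma 1 for $z'=z^{(i)}$. Since $z^{(i)}-z=\frac\mu2(s_i-\operatorname{av}s)$, we have $\operatorname{av}\Lambda_i=0$ and $\operatorname{av}d_i^2=V_T/8$. Put $h=\operatorname{av}(\Lambda_i)_+=\frac12\operatorname{av}|\Lambda_i|$. By (11),

$$g_i\ge\theta(z)\Lambda_i+cd_i^2-\frac{Cd_i|\Lambda_i|}{\sqrt p}\ge\theta(z)\Lambda_i+\frac c2d_i^2-C|\Lambda_i|,$$

where we used $\Lambda_i^2/p\le C|\Lambda_i|$. Jensen's inequality gives $\operatorname{av}e^{g_i}\ge e^{cV_T-Ch}$.

Also $g_i\ge\theta_-\Lambda_i$ whenever $\Lambda_i\ge0$, so $1+\operatorname{av}e^{g_i}\ge e^{\theta_-h}$. Whatever the value of $h$, one of these two bounds yields $1+\operatorname{av}e^{g_i}\ge e^{cV_T}$, with a smaller $c$. Now apply (12). ∎

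**Lemma 3.** *For each $z_0\in\mathcal Z$ there is an explicit set $\mathcal R(z_0)\subset[1,p^4]^n$ of size at most $2p^5$ such that, for every $u$,*

$$\pi(u)\le p^Ce^{C|z(u)-z_0|^2}\max_{r\in\mathcal R(z_0)}a_r(u).$$

*Proof.* Put $b_i=\max_l\langle y(z_0),s_l\rangle-\langle y(z_0),s_i\rangle\in[0,Cp]$, and

$$\mathcal R(z_0)=\{(1+\gamma b_i)_{i\le n}:\ \gamma=0,p^{-3},2p^{-3},\dots,p^2\}.$$

Fix $u$. Let $d=|z(u)-z_0|$, $\Lambda=\langle y(z_0),z(u)-z_0\rangle$ and $\beta=1+\sum_ib_iu_i^2$. Consider

$$\mathcal K=\Big\{u':\sum_ib_iu_i'^2\le\beta\Big\}=\{u':\langle y(z_0),z(u')-z_0\rangle\ge\Lambda-1\}.$$

For $u'\in\mathcal K$ and $d'=|z(u')-z_0|$, Lemma 1 gives

$$F(z(u'))-F(z_0)\ge\theta(z_0)(\Lambda-1)-\frac{Cd'|\Lambda-1|}{\sqrt p}+cd'^2\ge\theta(z_0)\Lambda-C(1+d^2).$$

It also gives $F(z(u))-F(z_0)\le\theta(z_0)\Lambda+Cd^2$. Integrating $w$ over $\mathcal K$ yields

$$\pi(u)\le e^{C(1+d^2)}/|\mathcal K|,$$

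where $|\mathcal K|$ denotes uniform measure. It remains to find $r\in\mathcal R(z_0)$ with $|\mathcal K|\,a_r(u)\ge p^{-C}$. If $|\mathcal K|\ge1/2$, take $\gamma=0$.

Otherwise, let $\xi$ be standard Gaussian and consider

$$h(\gamma)=\frac{\sum_ib_i\xi_i^2/(1+\gamma b_i)}{\sum_i\xi_i^2/(1+\gamma b_i)}.$$

This has the law of $\sum_ib_iu_i'^2$ under $a_{1+\gamma b}$. We have $h(0)>\beta$ with probability at least $1/2$. Some $b_{i_0}$ vanishes, so $h(p^2)\le|\xi|^2/(p^2\xi_{i_0}^2)\le1$ with probability at least $3/4$. Between consecutive grid points, $h$ changes by a factor of at most $1+Cp^{-2}\le1+1/n$.

Hence, for some grid point $\gamma$, the law $a_r$ with $r=1+\gamma b$ gives mass at least $p^{-5}/8$ to the set

$$\Big\{u':\ \beta/(1+1/n)\le\sum_ib_iu_i'^2\le\beta\Big\}\subseteq\mathcal K.$$

On this set, $a_r(u')\le(1+1/n)^{n/2}a_r(u)\le2a_r(u)$. Thus $|\mathcal K|\,a_r(u)\ge p^{-5}/16$. ∎

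**Lemma 4.** *Let $r\in[1,p^4]^n$ and $\ell^3\le q\le\kappa^2p$. In $e^{C\ell^6}$ operations one can compute a set $\mathcal L(r,q)\subset\mathcal Z$ such that, under $a_r$,*

$$\Pr\{u\text{ is admissible and }\operatorname{dist}(z(u),\mathcal L(r,q))^2>q\}\le e^{-\ell q}.$$

*Proof.* *Step 1: removing the normalization.* Write $u_i^2=g\xi_i^2/r_i$, where $\xi$ is standard Gaussian and $g$ is the normalizing factor. Since $|\xi|$ is independent of $u$, we may restrict to $1/2\le|\xi|^2\le4n$ at the cost of a factor $2$. Then $g\in[1/(4n),2p^4]$.

Round $g$ down to a geometric grid of ratio $1+1/p$. This preserves admissibility and changes $z(u)$ by at most $\kappa/\sqrt p$. The grid has $O(p\log p)$ points.

Fix one grid point $\hat g$, and put $h_i=\hat g/r_i$ and $\psi_i=h_i\xi_i^2$. It suffices to construct a list with the following property. Outside an event of probability $Cn^2e^{-2\ell q}$, if $\psi$ is admissible and $\sum_i\psi_i\le1$, then $\sum_i\psi_is_i$ is within $\sqrt q/2$ of the list. At the end we project all listed points onto the convex set $\mathcal Z$, which does not increase their distance to $z(u)$.

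*Step 2: most rows are close to a few anchors.* Partition the indices into $O(\ell)$ classes, on each of which $h_i\in[h,2h]$ for some $h$. Let $m=\lceil16\ell q\rceil$. All indices in a class of size at most $m$ are called *exceptional*.

For a larger class $\mathcal I$ and $j\in\mathcal I$, order $\mathcal I$ by decreasing $d_{ij}=|s_i-s_j|^2$. Let $\Sigma_j$ be the sum of the $d_{ij}$ with the first $m$ omitted.

Let $T^*$ be the set of indices for which $\xi_i^2$ exceeds its median, which is larger than $0.4$. By Hoeffding's inequality, outside an event of probability $n^2e^{-m/8}$, the set $T^*$ contains at least a quarter of every initial segment of length at least $m$, in every one of these orderings. Truncate the $d_{ij}$ at their $m$th largest value and sum by parts. This gives

$$\sum_{i\in T^*\cap\mathcal I}d_{ij}\ge\Sigma_j/4\qquad\text{for all }j\in\mathcal I.$$

On the other hand, admissibility for the set $T^*\cap\mathcal I$ gives some $j$ for which the left side is at most $7C_0\ell/h^2$.

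We may therefore assume that $\min_j\Sigma_j\le28C_0\ell/h^2$ in every large class. This condition is deterministic, and if it fails the empty list has the required property.

In each large class choose a minimizing $j$ as the *anchor*, and call the first $m$ indices in its ordering exceptional. All remaining indices are *regular*. For a regular $i$ with anchor $j(i)$, put $v_i=h_i(s_i-s_{j(i)})$. There are at most $C\ell^2q$ exceptional indices, and

$$\sum_{i\text{ regular}}|v_i|^2\le C\ell^2. \tag{13}$$

*Step 3: the decomposition.* Put $\zeta_i=\min(\xi_i^2,8\ell)$. Let $\tilde\psi_i=\psi_i$ for exceptional $i$, and $\tilde\psi_i=\psi_i-h_i\zeta_i$ for regular $i$. Then

$$\sum_i\psi_is_i=\sum_i\tilde\psi_is_i+\sum_{i\text{ regular}}h_i\zeta_is_{j(i)}+\sum_{i\text{ regular}}\zeta_iv_i. \tag{14}$$

The probability that at least $\ell q$ of the $\xi_i^2$ exceed $8\ell$ is at most $(2ne^{-4\ell})^{\ell q}\le e^{-2\ell q}$. Otherwise the support $T$ of $\tilde\psi$ has size at most $C\ell^2q$, and admissibility gives $V_T(\tilde\psi)\le V_T(\psi)\le C\ell^3q$.

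Let $\mu=\sum_i\tilde\psi_i$, and sample indices $i_1,\dots,i_k$ independently with probabilities $\tilde\psi_i/\mu$. Then

$$\mathbb E\Big|\frac\mu k\sum_{l\le k}s_{i_l}-\sum_i\tilde\psi_is_i\Big|^2=\frac{V_T(\tilde\psi)}{2k}.$$

So the first term of (14) is within $\sqrt q/8$ of a combination of $C\ell^3$ rows of $S$, with coefficients in $[0,1]$. The second term is such a combination of $O(\ell)$ rows.

For the third term, let $\Pi$ project onto the $\min(p,\lceil C\ell^5\rceil)$ leading eigenvectors of $\sum v_iv_i^\top$. By (13), the remaining eigenvalues are at most $c\ell^{-3}$, where $c$ can be made as small as we wish. The function

$$f(\zeta)=\Big|(I_p-\Pi)\sum_{i\text{ regular}}(\zeta_i-\mathbb E\zeta_i)v_i\Big|$$

is convex, has squared Lipschitz constant at most $c\ell^{-3}$, and has mean at most $C\ell\le\sqrt q/8$.

A convex $\sigma$-Lipschitz function of independent variables in $[0,a]$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2a^2\sigma^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). With $a=8\ell$, this gives $\Pr(f>\sqrt q/4)\le e^{-2\ell q}$. Thus the third term of (14) is within $\sqrt q/4$ of its mean plus a vector in the range of $\Pi$. By (13), that vector has norm at most $C\ell^2\sqrt n\le p^2$.

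Now enumerate the $O(\ell^3)$ rows, their coefficients on a grid of mesh $p^{-2}$, and the $O(\ell^5)$ coordinates in the range of $\Pi$ on a grid of mesh $p^{-1}$. This gives $e^{C\ell^6}$ points. Since $\ell^3\le\kappa^2p$, the rounding error is $O(1)$. The total error is at most $3\sqrt q/8+O(1)\le\sqrt q/2$. ∎

**Polar coordinates.** The next two lemmas use the following coordinates. Let $\tilde W$ be a symmetric matrix with top eigenvalue $\tilde\lambda$, and suppose that the gaps $g_2,\dots,g_n$ from $\tilde\lambda$ to the other eigenvalues are at least $\delta p/4$. Put $D=\tilde\lambda-u^\top\tilde Wu$. On $\{D\le\delta p/8\}$ write, in an eigenbasis,

$$u=(\pm\sqrt{1-|v|^2},\,v),\qquad v_i=\omega_i\sqrt{D/g_i},\qquad\omega\in\mathbb S^{n-2}.$$

Then $|v|^2\le1/2$. With $d\omega$ and $|\mathbb S^{n-1}|$ referring to surface measure,

$$du=\frac{\prod_{i\ge2}g_i^{-1/2}}{2|\mathbb S^{n-1}|}\,\frac{D^{(n-3)/2}}{\sqrt{1-|v|^2}}\,dD\,d\omega,\qquad\Big|\frac{\partial\theta}{\partial D}\Big|\le\frac C{\sqrt{pD}}. \tag{15}$$

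The last bound holds because $u\mapsto z(u)$ is $2\kappa\sqrt p$-Lipschitz, so that $u\mapsto\theta(z(u))$ is $C$-Lipschitz.

**Lemma 5.** *(a) $M(\lambda_2>\tau)\le e^{-cp}$. (b) $M(t<\lambda_1\le t+1)\ge c/\sqrt p$.*

*Proof.* Put $R=u^\top Wu$ and $\bar R=\mathbb E_{P_u}R=t-n/(2\theta)$.

(a) Write $D_ju=z_ju+e_j$. Then $e_j\perp u$ and $\sum_j|e_j|^2=V_{[n]}/2$. By Lemma 2, for any fixed $\epsilon>0$ and large $\gamma_0$, we have $V_{[n]}\le\epsilon^2p$ outside an event of exponentially small $\pi$-measure. For such $u$, formula (4) shows that $\mathbb E_{P_u}W$ is within $C\epsilon p$, in operator norm, of

$$\bar R\,uu^\top+(I_n-uu^\top)\Big(\sum_jD_j\Big)(I_n-uu^\top).$$

The second matrix has norm at most $p(x-\delta)$. Choose $\epsilon$ small and apply (G2). With $M$-probability at least $1-e^{-cp}$,

$$\lambda_2\le\tau,\qquad|\lambda_1-t|\le\delta p/32,\qquad|R-t|\le\delta p/32. \tag{16}$$

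(b) Put $D=\lambda_1-R$ and $U=\theta D-n/2$. Then

$$\lambda_1-t=R-\bar R+U/\theta. \tag{17}$$

We show that $U$ is small compared with $\sqrt p$. Let $\mathbb E'$ denote expectation under $M$ restricted to the event that $X$ satisfies the first two conditions of (16) and $D\le\delta p/8$.

Given $X$, the density of $u$ is proportional to $K(u,X)$. Use (15) with $\tilde W=W$, and condition also on $\omega$ and the sign. The resulting density $f$ of $D$ satisfies

$$D\,\frac{f'(D)}{f(D)}=-U+O(1)+D\,\frac{\partial\theta}{\partial D}\,(R-\bar R).$$

Let $a=(np)^{1/4}$. Let $\chi_1$ be a cutoff that equals $1$ on $[0,\delta p/16]$, vanishes at $\delta p/8$, and has $|\chi_1'|\le C/p$. Integrate by parts against $D\chi_1(D)\tanh(U/a)$. There are no boundary terms, and $|\partial U/\partial D|\le C$. Hence

$$\mathbb E'[\chi_1U\tanh(U/a)]\le C+\frac Ca\,\mathbb E'D+C\,\mathbb E'\big[\sqrt{D/p}\,|R-\bar R|\big].$$

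We have $|U|\le U\tanh(U/a)+a$, $D\le C(n+|U|)$ and $\mathbb E_M(R-\bar R)^2\le Cp$. By (16), removing $\chi_1$ costs at most $Cpe^{-cp}$. So $\mu=\mathbb E'|U|$ satisfies

$$\mu\le a+C+C(n+\mu)/a+C\sqrt{n+\mu}.$$

Since $a\ge\gamma_0^{1/4}\sqrt n$, this gives $\mu\le Ca$ for large $\gamma_0$. Consequently,

$$M(|U|/\theta>\sqrt p/2)\le C\gamma_0^{-1/4}. \tag{18}$$

Under each $P_u$, the variable $R$ is a sum of $p$ independent $\chi_1^2$ variables with coefficients in $[1,C]$. By the Berry–Esseen theorem, each of the events $\{R-\bar R>\sqrt p\}$ and $\{R-\bar R<-\sqrt p\}$ has probability at least $1/5$. By (17) and (18), for all $u$ in a set of $\pi$-measure at least $1/2$,

$$P_u(\lambda_1>t)\in[1/10,\,9/10].$$

For these $u$, applying (G1) to $\|X\|$ gives $P_u(t<\lambda_1\le t+1)\ge c/\sqrt p$. ∎

Fix a smooth nondecreasing function $\chi_0$ on $[0,\infty)$ such that $\chi_0(s)\le s$ everywhere, $\chi_0(s)=s$ for $s\le x-\delta/2$, and $\chi_0$ is a constant at most $x-\delta/4$ on $[x,\infty)$. Put $\chi(\lambda)=p\chi_0(\lambda/p)$.

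**Lemma 6.** *Let $\Gamma=\sum_{i=1}^n\log(t-\chi(\lambda_i))$ and $\Gamma_0=\mathbb E_P\Gamma$.*

*(a) $\mathbb E_Me^{s(\Gamma-\Gamma_0)}\le e^{C(1+s^2)}$ for all real $s$.*

*(b) On $A$, $\Phi\ge p^{-C}c_ne^{-\Gamma/2}$.*

*(c) On $A\cap\{\lambda_2\le\tau\}$, $H\le p^Cc_ne^{(\lambda_1-t-\Gamma)/2}$.*

*Proof.* (a) The function $h(\sigma)=\log(t-\chi(\sigma^2))$ is even, with $|h'|\le C/\sqrt p$ and $|h''|\le C/p$. Up to an additive constant,

$$\Gamma(X)=\tfrac12\operatorname{tr}h\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Thus $\Gamma$ is $C\sqrt{n/p}$-Lipschitz in Frobenius norm. The Hessian of a trace function is given by divided differences of $h'$, so the Hessian of $\Gamma$ has norm at most $C/p$.

By (4), $P_u$ is the law of $X_0+X_1$, where $X_0\sim P$, and $X_1$ is independent and centered with $\mathbb E\|X_1\|_F^2\le Cp$. Taylor's formula gives $|\mathbb E_{P_u}\Gamma-\Gamma_0|\le C$. Now apply (G1) under each $P_u$.

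(b) Let $\tilde W$ have the eigenvectors of $W$ and the eigenvalues $t,\chi(\lambda_2),\dots,\chi(\lambda_n)$. On $A$ we have $\tilde W\preceq W$, so $\Phi\ge\int\theta^{n/2}e^{-\theta D}du$, where $D=t-u^\top\tilde Wu$.

Along each ray in (15), the function $\theta D$ is $C$-Lipschitz. It runs from $0$ to at least $\theta_-\delta p/8\ge n/2+1$. It therefore lies in $[n/2,n/2+1]$ on a set of length at least $c$, and there $D^{(n-3)/2}\theta^{n/2}e^{-\theta D}\ge c\,p^{-3/2}c_n$. Since $|\mathbb S^{n-2}|/|\mathbb S^{n-1}|\ge c$,

$$\Phi\ge p^{-C}c_n\prod_{i\ge2}(t-\chi(\lambda_i))^{-1/2}\ge p^{-C}c_ne^{-\Gamma/2}.$$

(c) On this event, $\det\Omega\ge\prod_{i\ge2}(t-\lambda_i)\ge e^\Gamma/t$. ∎

**Lemma 7.** *Assume either that $x>x_c$ and $p\ge\gamma_0n$, or that $\sqrt x>2/(1-\kappa^{-1/2})$ and $p\ge n$. Let $m\le\min(n,\sqrt p)$, and let $P_0,B,B_1,\rho$ be as in the proof of Theorem 2. There are constants $0<\rho_-<\rho_+$ such that, for large $p$:*

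*(a) $P_0(\rho\notin[\rho_-,\rho_+]\mid A)\le e^{-cp}$.*

*(b) $P_0(\|B-B_1\|_F>\zeta\sqrt p\mid A)\le\exp\{Cm^2\log p-\zeta^2p/(2\kappa)\}$ for $0<\zeta\le1$.*

*Proof.* (a) We have $P_0(A)\ge e^{-Cp}$ and $\|B\|_F^2\sim\kappa\chi^2_{m^2}$. This gives the upper bound on $\rho$, for $\rho_+$ large.

For the lower bound, let $X'$ be the white matrix obtained from $X$ by dividing $B$ by $\sqrt\kappa$. On $A\cap\{\rho<\rho_-\}$ we have $\|X'\|>\sqrt p(\sqrt x-\sqrt{\rho_-})$.

Consider the first set of assumptions. For any $\epsilon>0$ and sufficiently small $\rho_-$, a fine net of $\mathbb S^{n-1}$ and the $\chi^2$ Chernoff bound give

$$P_0(A,\ \rho<\rho_-)\le\exp\{C_\epsilon n-p(I(x)-\epsilon)\}.$$

Looking at the first row only,

$$P_0(A)\ge\Pr(\chi^2_{p-1}>px_c)\,\Pr(\kappa\chi_1^2>p(x-x_c))=\exp\Big\{-p\Big(I(x_c)+\frac{x-x_c}{2\kappa}\Big)+o(p)\Big\}.$$

Now $I'(x_c)=1/(2\kappa)$ and $I$ is strictly convex, so this last rate is strictly smaller than $I(x)$. Choose $\epsilon$ small and then $\gamma_0$ large.

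Under the second set of assumptions, use instead

$$\Pr(\|X'\|>2\sqrt p+h)\le e^{-h^2/2},\qquad P_0(A)\ge P_0(X_{11}^2>t)=e^{-px/(2\kappa)+o(p)}.$$

The hypothesis says that $\sqrt x-2>\sqrt{x/\kappa}$, which is what is needed.

(b) Condition on the entries outside the block. Let $\mathcal A$ be the set of blocks for which $A$ holds, and let $d=\inf_{B\in\mathcal A}\|B\|$. Since $\|X\|\ge\|B\|$, we have $d\le\sqrt t$.

Take $B\in\mathcal A$, and let $(u,v)$ be a top singular pair of the corresponding $X$. Let $E$ be the block part of $uv^\top$, scaled to have unit norm. If that part vanishes, let $E$ be any unit matrix of rank one. Then $\mathcal A$ contains the half-space $\{B':\langle B',E\rangle\ge\langle B,E\rangle\}$, and $\langle B,E\rangle\le\|B\|$. The conditional probability of $A$ is thus at least

$$\bar{\mathcal N}(d/\sqrt\kappa)\ge c\,p^{-1/2}e^{-d^2/(2\kappa)}.$$

If $B\in\mathcal A$ and $\|B-B_1\|_F>\zeta\sqrt p$, then $\|B\|_F^2\ge d^2+\zeta^2p$. By the $\chi^2$ Chernoff bound, this has conditional probability at most $(Cp)^{m^2/2}e^{-(d^2+\zeta^2p)/(2\kappa)}$. Compare the two bounds and integrate over the other entries. ∎

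**Lemma 8.** *It is NP-hard to compute $\Psi(Q)$ in (8) within $O(N^{-2})$, for rational $k\times k$ matrices $Q$ with entries in $[0,N]$, where $N=k^{21}$.*

*Proof.* Let $\mathcal H$ be a graph on $h$ vertices with clique number $\omega$. Adding isolated vertices, we may assume that $h$ is large.

*Step 1: a cubic form.* Let $k=6\binom h2$, and assign six coordinates of $\mathbb R^k$ to each pair $e=\{i,j\}$ of vertices. Let $\mathcal V$ be the subspace of vectors whose coordinates at $e$ are

$$(\xi_i+\xi_j,\ -\xi_i-\xi_j,\ \xi_i-\xi_j,\ \xi_j-\xi_i,\ \eta_e,\ -\eta_e)$$

for some real numbers $\xi_i$ and $\eta_e$. Such a vector $\zeta$ is orthogonal to the all-ones vector $\mathbf 1$, and $|\zeta|^2=4(h-1)|\xi|^2+2|\eta|^2$.

Let $f_e=(0,0,0,0,1,-1)$ and $g_e=(1,1,-1,-1,0,0)$, both supported on the coordinates of $e$. Let $\Pi$ project onto $(\mathcal V+\mathbb R\mathbf 1)^\perp$, and put

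$$G=-\Pi+\sum_{e\in\mathcal H}(g_ef_e^\top-f_eg_e^\top).$$

This matrix is rational. It satisfies $\|G\|\le4$, $G\mathbf 1=G^\top\mathbf 1=0$, and $\zeta^\top G\zeta=-|\Pi\zeta|^2$ for every $\zeta$.

Write $\zeta^2$ for the coordinatewise square. For $\zeta\in\mathcal V$,

$$-\zeta^\top G\zeta^2=16\sum_{e=\{i,j\}\in\mathcal H}\eta_e\xi_i\xi_j.$$

The theorem of Motzkin and Straus (1965) states that $\max_{|\xi|=1}\sum_{\{i,j\}\in\mathcal H}\xi_i^2\xi_j^2=(1-1/\omega)/2$. Optimize first over the direction of $\eta$, and then over $|\xi|$ and $|\eta|$. The maximum of the cubic form on the unit sphere of $\mathcal V$ is found to be

$$\Theta=\frac{4\sqrt{1-1/\omega}}{3\sqrt3\,(h-1)}.$$

Different values of $\omega$ give values of $\Theta$ that differ by at least $ch^{-3}$.

*Step 2: the matrix $Q$.* Put $\epsilon=k^{-3}$, $\beta=1+\epsilon^2/k$, and

$$Q=k^2\beta(I_k+\epsilon^{10}G)+\mathbf 1\mathbf 1^\top.$$

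Its entries lie in $[0,N]$. Write $k\psi_i=1+\zeta_i$, $\varphi_i=k\beta\phi_i$ and $y_i=(1+\zeta_i)\varphi_i$. The objective in (8) becomes

$$\Psi_0-2\sum_iI(y_i)-\epsilon^{10}\zeta^\top G\varphi,\qquad\Psi_0=-k\log(k^2\beta)-k-1. \tag{19}$$

The constraints are $\zeta_i>-1$, $\varphi_i>0$, $\sum_i\zeta_i=0$ and $\sum_i\varphi_i=k+\epsilon^2$.

*Step 3: the lower bound.* Take $\zeta$ to be a positive multiple of a maximizer from Step 1, scaled so that $\sum_i\zeta_i^2/(1+\zeta_i)=\epsilon^2$. Take $\varphi_i=1/(1+\zeta_i)$. The constraints hold, every $y_i$ equals $1$, and

$$|\zeta|=\epsilon+O(\epsilon^2),\qquad|\varphi-(\mathbf 1-\zeta+\zeta^2)|=O(\epsilon^3). \tag{20}$$

Whenever (20) holds,

$$-\zeta^\top G\varphi=-|\Pi\zeta|^2-\zeta^\top G\zeta^2+O(\epsilon^4). \tag{21}$$

For our choice of $\zeta$, the right side is $\Theta\epsilon^3+O(\epsilon^4)$.

*Step 4: the upper bound.* The last term of (19) is always $O(k^2\epsilon^{10})$. At a maximizer, comparison with Step 3 therefore gives $\sum_iI(y_i)=O(k^2\epsilon^{10})$. Hence $|y_i-1|=O(k\epsilon^5)=O(\epsilon^4/k^2)$.

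The constraint on $\varphi$ now gives $\sum_i\zeta_i^2/(1+\zeta_i)=\epsilon^2+O(\epsilon^4)$. So (20) and (21) hold at the maximizer too. Since $\zeta-\Pi\zeta\in\mathcal V$,

$$-|\Pi\zeta|^2-\zeta^\top G\zeta^2\le-|\Pi\zeta|^2+\Theta|\zeta|^3+12|\zeta|^2|\Pi\zeta|\le\Theta\epsilon^3+O(\epsilon^4).$$

We conclude that

$$\Psi(Q)=\Psi_0+\epsilon^{13}\{\Theta+O(\epsilon)\}.$$

As $N^{-2}=\epsilon^{14}$ and $\epsilon=O(h^{-6})$, an approximation of $\Psi(Q)$ within $O(N^{-2})$ determines $\omega$. Computing $\omega$ is NP-hard. ∎

## References

Adler, R. J., Blanchet, J. H. and Liu, J. (2012). Efficient Monte Carlo for high excursions of Gaussian random fields. *Ann. Appl. Probab.* **22**.

Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* **71**.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

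Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* **299**.

Cook, N. A., Ducatez, R. and Guionnet, A. (2023). Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.

Ducatez, R., Guionnet, A. and Husson, J. (2024). Large deviation principle for the largest eigenvalue of random matrices with a variance profile. Preprint.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28**.

Guionnet, A. and Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. *Ann. Probab.* **48**.

He, Y. and Xu, G. (2018). Estimating tail probabilities of the ratio of the largest eigenvalue to the trace of a Wishart matrix. *J. Multivariate Anal.* **166**. arXiv:1711.03259.

Husson, J. (2022). Large deviations for the largest eigenvalue of matrices with variance profiles. *Electron. J. Probab.* **27**.

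Jiang, T., Leder, K. and Xu, G. (2017). Rare-event analysis for extremal eigenvalues of white Wishart matrices. *Ann. Statist.* **45**. arXiv:1408.6892.

Kent, J. T., Ganeiber, A. M. and Mardia, K. V. (2018). A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.* **27**.

Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *Proceedings of COLT*.

Ma, Y. and Wang, S. (2024). Importance sampling for the extremal eigenvalue of β-Jacobi ensemble. arXiv:2409.16873.

Maillard, A. (2021). Large deviations of extreme eigenvalues of generalized sample covariance matrices. *Europhys. Lett.* **133**. arXiv:2008.09496.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* **17**.

Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper.

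Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Sly, A. (2010). Computational transition at the uniqueness threshold. *Proceedings of FOCS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC*.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* **50**.
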